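# The Log-exponential Trajectory of a Gaussian Linear Program Takes About $\sqrt m$ Newton Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the average-case cost of following the log-exponential (entropic) trajectory of linear programming. The program is in Karmarkar form, with $m$ homogeneous equations, $n\ge 3m$ variables and independent standard Gaussian data, and $m$ is at least a fixed power of $\log n$. The estimates hold with probability tending to one and up to powers of $\log n$. We prove that the trajectory is rough: its dual points with parameters $t'<t$ are at distance $(t-t')^{2/3}$, provided that $1/m\le t\le 1/\mathrm{polylog}\,n$ and $t-t'\ge t^{3/2}$. Consequently, every polygonal path that follows it within distance $O(t)$ has at least $\sqrt m$ pieces. Conversely, a method that takes one full Newton step for each reduction of $t$ finds the optimal basis in $\sqrt m$ steps.

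**Keywords:** average-case complexity, central path, linear programming, log-exponential function, Newton method

## 1. Introduction

The complexity of interior point methods rests on the fact that Newton's method can follow the logarithmic central path in few steps (Nesterov and Nemirovskii (1994)). Much less is known about the path obtained when the logarithmic barrier is replaced by entropy. Let

$$\min\{c^\top x\mid Ax=0,\ e^\top x=1,\ x\ge0\}\qquad(\mathcal P)$$

be a linear program in Karmarkar form, where $A\in\mathbf R^{m\times n}$ has columns $a_i$ and $e$ is the vector of ones. Up to sign, its dual is

$$\Phi^*=\min_y\Phi(y),\qquad \Phi(y)=\max_i\,(a_i^\top y-c_i).\qquad(\mathcal D)$$

For $t>0$ put

$$\Phi_t(y)=t\log\sum_{i=1}^n\exp\frac{a_i^\top y-c_i}{t},\qquad \xi_i(y,t)=\exp\frac{a_i^\top y-c_i-\Phi_t(y)}{t}.$$

The *log-exponential trajectory* consists of the minimizers $y(t)$ of $\Phi_t$ and the primal feasible points $x(t)=\xi(y(t),t)$. Since $\Phi\le\Phi_t\le\Phi+t\log n$, we have

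$$\Phi(y(t))\le\Phi^*+t\log n.\tag{1}$$

Sun and Zhang (2003) showed that a damped Newton method converges superlinearly to $y(t)$ for each fixed $t$. They asked how the trajectory can be followed and what it offers computationally.

For a fixed program, Cominetti and San Martín (1994) proved that the exponential penalty trajectory is eventually affine in its parameter, up to an exponentially small error. Weed (2018) gave explicit bounds for the primal convergence. Complexity bounds for minimizing $\Phi_t$ by Newton-type steps use the stability of its Hessian under changes of size $t$ in the slacks (Cohen et al. (2017), Carmon et al. (2020)), and they are polynomial in $1/t$. For the programs studied here, the bound of Carmon et al. is about $m^{1/3}t^{-2/3}$, which is already $m$ at $t=1/m$.

In this paper we answer the question of Sun and Zhang on average, in the Gaussian case of the model that Borgwardt (1987) used for the simplex method. Write $L=\log n$. We assume that

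$$A\text{ and }c\text{ have independent }N(0,1)\text{ entries},\qquad L^{2C_0}\le m\le n/3,\tag{2}$$

where $C_0$ is a sufficiently large absolute constant and $n$ is large. Put $t_0=L^{-C_0}$. With probability tending to one, and up to powers of $L$, the following statements hold.

- If $1/m\le t\le t_0$ and $0\le t'\le t-t^{3/2}$, then $|y(t)-y(t')|$ is of order $(t-t')^{2/3}$ (Theorem 1). In particular, the error of $y(t)$ in this range is of order $t^{2/3}$, not $t$.
- Full Newton steps on $\Phi_t$, with an explicit rule for reducing $t$, lead from $t_0$ to the optimal basis in $\sqrt m$ iterations (Theorem 3).
- Every polygonal path that follows the trajectory from $t_0$ to $1/m$ within distance $\rho t$, where $\rho\ge1$, has at least $\rho^{-3/2}\sqrt m$ pieces. The same holds for polynomial arcs of bounded degree (Theorem 4).

For the logarithmic path, Ye (1994) obtained $O(\sqrt n\log n)$ iterations in related random models. Lee and Sidford (2014) replaced $\sqrt n$ by $\sqrt m$, up to logarithms, in the worst-case bound by reweighting the constraints. The log-exponential trajectory attains that count on average without any reweighting. The lower bounds for central paths of Deza et al. (2008) and Allamigeon et al. (2018, 2022) use specially constructed programs, whereas Theorem 4 concerns typical ones.

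The proofs start from an exact formula for the law of one point of the trajectory. It is a change of variables of Kac–Rice type (see Azaïs and Wschebor (2009)), combined with volume sampling of a basis (see Dereziński and Warmuth (2018)). The exponent $2/3$ reflects a cubic relation between cost and distance near the optimum, like the one predicted by Aldous and Percus (2003) for random matching. Counting iterations by an integral along the path goes back to Sonnevend et al. (1991).

Section 2 treats the geometry of the trajectory. Section 3 gives the algorithm and the matching lower bound. Section 4 discusses the scope of the results.

## 2. The solution trajectory

Throughout, $|\cdot|$ is the Euclidean norm, $\varphi$ is the standard normal density and $d=m+1$. The letter $C$ denotes an absolute constant that may change from line to line. We write $X\lesssim Y$ for $X\le L^CY$, and $X\approx Y$ for $X\lesssim Y\lesssim X$. The hidden exponents do not depend on $C_0$, which is chosen last. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in the parameters. Polynomially many such events can be intersected.

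We use two known results. The first is Gordon's inequality (Gordon (1988)) combined with Gaussian concentration. Let $Z$ be a standard Gaussian matrix with $N$ rows, let $\mathcal V$ be a set of unit vectors, and let $w(\mathcal V)=\mathbf E\sup_{\zeta\in\mathcal V}g^\top\zeta$ for a standard Gaussian vector $g$. Each of the inequalities

$$\inf_{\mathcal V}|Z\zeta|\ge\sqrt N-w(\mathcal V)-u-C,\qquad \inf_{\mathcal V}|(Z\zeta)_+|\ge\sqrt{N/2}-w(\mathcal V)-u-C\tag{3}$$

fails with probability at most $e^{-u^2/2}$. The second is the $\varepsilon$-net theorem (Blumer et al. (1989)): w.o.p., $n$ independent samples from a distribution on $\mathbf R^d$ meet every halfspace of probability at least $CdL/n$.

Let $G=[A^\top,-c]\in\mathbf R^{n\times d}$, with rows $g_i$. Let $b\sim N(0,mI_d)$ be an independent auxiliary vector. Rotate $\mathbf R^d$ so that its last coordinate vector becomes $b/|b|$. By rotation invariance, $G$ and $b$ are still independent and Gaussian. Now $c=-Gb/|b|$, and $A^\top$ is the restriction of $G$ to $b^\perp$.

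**Lemma 1.** There are numbers $s_1,s_2\in[1/C,\sqrt{2L}+1]$, with $n\varphi(s_1)\lesssim m\lesssim n\varphi(s_2)$, such that the following event $\Omega$ holds w.o.p.:

(i) $m/2\le|b|\le2m$, $\ \max_i|g_i|\le2\sqrt m$, and $G^\top G\succeq (n/C)I$;

(ii) $\max_i g_i^\top\theta\ge s_1|\theta|$ for all $\theta\in\mathbf R^d$;

(iii) $|x|\le4\sqrt{L/m}\,\|x\|_1$ whenever $Ax=0$;

(iv) $\Phi^*\le s_2$.

*Proof.* Since $n\ge3m$, (3) gives $|(G\theta)_+|\ge\sqrt n\,|\theta|/C$ for all $\theta$. With the usual norm bounds, this proves (i), and (ii) with $s_1=1/C$. By the $\varepsilon$-net theorem we may raise $s_1$ to the upper normal quantile of level $CdL/n$, whenever that quantile exists and is larger. In either case $n\varphi(s_1)\lesssim m$.

The unit vectors with $\|x\|_1\le\sqrt{m/L}/4$ form a set of width at most $\sqrt m/2$, so (3) gives (iii).

Define $s>0$ by $n\varphi(s)=m/L^3$. Then $\mathbf E|(-c-se)_+|^2\le2m/L^3$, and so $|(-c-se)_+|\le2\sqrt{m/L^3}$ w.o.p. By (iii), every feasible $x$ satisfies
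$$-c^\top x\le s+|x|\,|(-c-se)_+|\le s+8/L.$$
The program $\mathcal P$ is feasible by (ii), so duality gives (iv) with $s_2=s+8/L$. □

We next reparametrize the trajectory. For $\eta\ge\eta_0:=L^{C_0/2}$, let $\theta=\theta(\eta)$ minimize $\sum_i\exp(g_i^\top\theta-\eta)-b^\top\theta$. On $\Omega$ the minimizer exists, is unique, and is characterized by

$$G^\top v=b,\qquad \log v=G\theta-\eta e.\tag{4}$$

Write $\theta=(y,1)/t$, so that $1/t=b^\top\theta/|b|$. Lemma 2 shows that $t>0$. As (4) includes $Av=0$, we have $y=y(t)$ and $x(t)=v/S$, where $S=e^\top v$. Put

$$\|f\|_v^2=\sum_iv_if_i^2,\qquad H=G^\top\mathrm{diag}(v)\,G,\qquad F(\eta)=\min_q\|\log v-Gq\|_v^2,$$

$$\beta=|\theta|,\qquad h=\eta/\beta,\qquad z=G\theta/\beta.$$

Thus $v_i=\exp(\beta(z_i-h))$.

**Lemma 2.** On $\Omega$, for all $\eta\ge\eta_0$,

$$S\approx m,\quad |v|^2\lesssim m,\quad F\lesssim m,\quad 1/t\approx\beta\approx\eta,\quad n\varphi(h)\approx m,\quad 1/C\le h\le2\sqrt L,$$

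and

$$\frac{dS}{d\eta}=-\frac F{\eta^2},\qquad \frac{d(1/t)}{d\eta}\approx1,\qquad \Big|\frac{d\theta}{d\eta}\Big|^2\le S\operatorname{tr}H^{-1}.\tag{5}$$

*Proof.* The point $v/S$ is feasible, so $|b|=-c^\top v\le\Phi^*S$ and $S\gtrsim m$. Jensen's inequality gives
$$b^\top\theta=\sum_i v_i(\eta+\log v_i)\ge S\eta/2.$$
By (ii), $\beta\le C(\eta+\log S)$. Hence $S\eta\le Cm(\eta+\log S)$, which forces $S\le Cm$. It follows that $\eta\lesssim1/t\le\beta\le C\eta$. Property (iii) bounds $|v|^2$, and $F\le\sum_i v_i\log^2v_i\lesssim m$.

The largest $v_i$ lies in $[S/n,S]$, so $|\max_iz_i-h|\le1/L$. By (ii), (iv) and (1),
$$s_1\le\max_iz_i\le\Phi(y)\le s_2+1/L.$$
This proves the claims on $h$.

Let $P$ be the $\|\cdot\|_v$-orthogonal projection onto the range of $G$. Differentiating (4) gives $G\,d\theta/d\eta=Pe$. Also $(I-P)\log v=-\eta(I-P)e$. Therefore
$$\frac{dS}{d\eta}=-\|(I-P)e\|_v^2=-\frac F{\eta^2},\qquad \frac{d(1/t)}{d\eta}=\frac{S-F/\eta^2}{|b|}.$$
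The last inequality in (5) follows from $\|Pe\|_v^2\le S$. □

In particular, the values $\eta\ge\eta_0$ cover all $t\in(0,t_0]$.

In Lemmas 3–6 we fix $\eta\in[\eta_0,n^{14}]$ and work on the event that (4) is solvable. Given $G$ and $b$, draw a set $B$ of $d$ indices with probability
$$\frac{\det(G_B)^2\prod_{i\in B}v_i}{\det H},$$
where $G_B$ consists of the rows in $B$. These probabilities sum to one by the Cauchy–Binet formula. Differentiating that formula in $v_j$ gives

$$\mathbf P(j\in B\mid G,b)=v_j\,g_j^\top H^{-1}g_j.\tag{6}$$

We call $(\theta,z,B)$ the *profile*. In an orthonormal basis whose first vector is $\theta/\beta$, write $G=[z,W]$ with $W\in\mathbf R^{n\times m}$. Let
$$\Gamma=(I+vv^\top/m)^{-1},\qquad W=\Gamma^{1/2}Z.$$
For a given profile, $\mathbf P_0$ denotes the law under which $Z$ is standard Gaussian.

**Lemma 3.** Given the profile, $W$ has density $\det(G_B)^2/\mathbf E_0\det(G_B)^2$ with respect to $\mathbf P_0$, and every event $E$ satisfies

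$$\mathbf P(E\mid\theta,z,B)\le(m+2)\,\mathbf P_0(E)^{1/2}.\tag{7}$$

Moreover, $\mathbf E_0\det(G_B)^2=m!\,|z_B|^2\vartheta$ with $(1+|v|^2/m)^{-1}\le\vartheta\le1$. Given $(\theta,B)$, the density of $z$ is proportional to

$$\prod_{i=1}^n\varphi(z_i)\ \prod_{i\in B}v_i\ \cdot\ \exp\Big(-\frac{(z^\top v)^2}{2m}\Big)\Big(1+\frac{|v|^2}m\Big)^{-m/2}|z_B|^2\,\vartheta.\tag{8}$$

*Proof.* For $G$ of full column rank, the map $\theta\mapsto b$ in (4) is injective with Jacobian matrix $H$. So the joint density of $(G,\theta,B)$ is proportional to
$$\exp\Big(-\frac{|z|^2+\|W\|_F^2}2-\frac{(z^\top v)^2+|W^\top v|^2}{2m}\Big)\det(G_B)^2\prod_{i\in B}v_i.$$
The exponential terms in $W$ are, up to a constant, $(1+|v|^2/m)^{-m/2}$ times the density of $\mathbf P_0$. This identifies the conditional law of $W$.

Under $\mathbf P_0$, $\det(G_B)^2$ is distributed as $z_B^\top\mathrm{adj}(\Gamma_{BB})z_B$ times the squared determinant of a standard $m\times m$ Gaussian matrix. All but one of the eigenvalues of $\Gamma_{BB}$ equal one, which gives the range of $\vartheta$. The squared determinant is a product of independent variables $\chi^2_1,\dots,\chi^2_m$. Its mean is $m!$ and its second moment is $(m!)^2(m+1)(m+2)/2$. Integration over $W$ gives (8), and the Cauchy–Schwarz inequality gives (7). □

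Let $R_i$ be the event that the bounds of Lemma 2 on $\beta$ and $h$ hold, and that
$$\sum_{j\ne i}z_jv_j\approx m,\qquad \sum_{j\ne i}v_j^2\lesssim m.$$
This event does not involve $z_i$. With suitable exponents it contains $\Omega$, because on $\Omega$ we have $z^\top v=b^\top\theta/\beta\approx m$ and $|z_iv_i|\lesssim\sqrt m$.

**Lemma 4.** There is $v_0=L^{-C}$ with the following properties. Condition on $\theta$, $B$ and $(z_j)_{j\ne i}$, and suppose that $R_i$ holds.

If $i\notin B$, the density of $z_i$ is $\lesssim\varphi(z_i)e^{-v_0v_i}$, and it is $\gtrsim\varphi(z_i)$ where $v_i\le v_0$.

If $i\in B$, the density of $v_i$ is $\lesssim(1+v_i^{-1/L})e^{-v_0v_i}$, and it is $\gtrsim1$ on $[v_0,6v_0]$. The conditional mean of $1/v_i$ is $\lesssim\eta n/m$.

Furthermore, w.o.p. the profile is *regular*, meaning that all $R_i$ hold and:

(a) $v_i\lesssim1$ and $|z_i|\le L$ for all $i$;

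(b) $\#\{i\in B:v_i\le\sigma\}\lesssim\sigma m$ for all $\sigma\ge1/m$;

(c) each of $[v_0,2v_0]$, $[3v_0,4v_0]$, $[5v_0,6v_0]$ contains $\gtrsim m$ of the $v_i$ with $i\in B$;

(d) $\#\{j\notin B:v_j\ge n^{-10}\}\lesssim1+m/\eta$;

(e) $\#\{j\notin B:h-2\kappa\le z_j\le h\}\gtrsim\kappa m$ whenever $L^C/\min(m,\eta)\le\kappa\le h/2$.

*Proof.* Put $\mu=m^{-1}\sum_{j\ne i}z_jv_j\approx1$. Apart from $\varphi(z_i)$, and from $v_i|z_B|^2$ if $i\in B$, the expression (8) depends on $z_i$ through
$$\pi=\exp\Big(-\mu z_iv_i-\frac{z_i^2v_i^2}{2m}\Big)\Big(1+\frac{v_i^2}{m+\sum_{j\ne i}v_j^2}\Big)^{-m/2}\vartheta.$$
We always have $z_iv_i\ge-1/\beta$, and $v_i\ge1$ implies $z_i\ge h\ge1/C$. Hence, for a suitable $v_0$, we have $\pi\le Ce^{-v_0v_i}$ everywhere and $\pi\gtrsim1$ for $v_i\le6v_0$. For $i\notin B$ the integral of $\varphi\pi$ is therefore $\approx1$, which proves the first claim.

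Let $i\in B$ and $a=|z_{B\setminus i}|^2$. Since $dv_i=\beta v_i\,dz_i$, the density of $v_i$ is proportional to
$$\frac{\varphi(z_i)}{\varphi(h)}\,\frac{a+z_i^2}{a+1}\,\pi,\qquad\text{where}\quad \frac{\varphi(z_i)}{\varphi(h)}=v_i^{-h/\beta}e^{-(z_i-h)^2/2}.$$
The middle factor lies between $\min(1,z_i^2)$ and $1+z_i^2$, and $h/\beta\le1/L$. So this function satisfies the two stated bounds, and its integral is $\approx1$. In the variable $z_i$ the density is
$$\lesssim\beta v_ie^{-v_0v_i}(1+z_i^2)\,\varphi(z_i)/\varphi(h).$$
The mean of $1/v_i$ is thus $\lesssim\beta/\varphi(h)\approx\eta n/m$.

Property (a) follows from these tails. For the other properties, reveal $\theta$ and $B$, and then $z_1,z_2,\dots$ in order. By Markov's inequality, w.o.p. the conditional probability that $R_i$ fails is at most $1/n$ just before $z_i$ is revealed, for every $i$. As long as this is so, the above bounds hold for probabilities conditioned on the past, with a factor $1-1/n$ in lower bounds and an added $1/n$ in upper bounds.

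For one index, the events counted in (b), (c), (d), (e) have probabilities $\lesssim\sigma$, $\gtrsim1$, $\lesssim\varphi(h)/\beta$ and $\gtrsim\kappa\varphi(h)$, respectively. Now use $n\varphi(h)\approx m$ and the Chernoff bounds for adapted indicators. It suffices to consider dyadic $\sigma$ and $\kappa$. □

By (7), a statement that holds w.o.p. under $\mathbf P_0$, uniformly over regular profiles, holds w.o.p. under the true law.

**Lemma 5.** W.o.p. there is $q\in\mathbf R^d$ with

$$\|\log v-Gq\|_v^2\lesssim1+m/\eta,\qquad \|Gq\|_\infty\lesssim\sqrt m,\tag{9}$$

and moreover

$$\max_jg_j^\top H^{-1}g_j\lesssim\operatorname{tr}H^{-1}.\tag{10}$$

*Proof.* Fix a regular profile and work under $\mathbf P_0$. Given the other rows, the row $W_j$ is Gaussian with covariance at most $I$ and mean
$$-\frac{v_j}{m+v_j^2}\sum_{i\ne j}v_iW_i.$$
This mean has norm $\lesssim1$ w.o.p. So for any vector $u$ determined by the profile and the other rows,

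$$|g_j^\top u|\lesssim|u|\quad\text{w.o.p.}\tag{11}$$

Let $U$ be the set $\{i:v_i\ge n^{-10}\}$, enlarged if necessary so that $|U|=m+k$ with $k\ge L^2$. By (d), we can take $k\lesssim1+m/\eta$. Define $p\in\mathbf R^U$ by $p_i=\log v_i$ if $v_i\ge n^{-10}$, and $p_i=0$ otherwise. The matrix $\tilde Z=\Gamma_{UU}^{-1/2}W_U$ is standard Gaussian, and $\tilde p=\Gamma_{UU}^{-1/2}p$ has $|\tilde p|^2\lesssim m+k$.

Let $\zeta=\tilde Z^+\tilde p$ be the least squares solution. Its residual is the projection of $\tilde p$ onto a uniformly random $k$-dimensional subspace. Hence $|p-W_U\zeta|^2\lesssim k$ w.o.p. The left singular vectors of $\tilde Z$ are uniformly distributed, so $|\zeta|^2\lesssim\|\tilde Z^+\|_F^2$ w.o.p. This last quantity is a sum of $m$ reciprocals of $\chi^2_{k+1}$ variables, and so is at most $m$ w.o.p.

Take $q$ with $Gq=W\zeta$. The second bound in (9) follows from the residual bound on $U$ and from (11) outside $U$. The first follows from (a), since the indices with $v_i<n^{-10}$ contribute at most one.

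For (10), let $u_l$ be orthonormal eigenvectors of $H-v_jg_jg_j^\top$, with eigenvalues $\mu_l$. By (11), $(g_j^\top u_l)^2\lesssim1$ for all $j$ and $l$. The function $\phi(s)=s/(1+v_js)$ is increasing and subadditive. The Sherman–Morrison formula now gives
$$g_j^\top H^{-1}g_j=\phi\Big(\sum_l\frac{(g_j^\top u_l)^2}{\mu_l}\Big)\lesssim\sum_l\frac1{\mu_l+v_j}\lesssim\sum_l\frac1{u_l^\top Hu_l}\le\operatorname{tr}H^{-1}.\qquad\square$$

**Lemma 6.** We have
$$\mathbf E[\operatorname{tr}H^{-1};\Omega]\lesssim\eta,\qquad \mathbf E[(\operatorname{tr}H^{-1})^{1/2};\text{ the profile is regular}]\lesssim\sqrt m.$$

*Proof.* By (i), (6) and Lemma 4,
$$\mathbf E[\operatorname{tr}H^{-1};\Omega]\le\frac Cn\,\mathbf E\Big[\sum_jg_j^\top H^{-1}g_j;\Omega\Big]=\frac Cn\,\mathbf E\Big[\sum_{j\in B}\frac1{v_j};\Omega\Big]\lesssim\eta.$$

Now fix a regular profile and a unit vector $u\in\mathbf R^B$. In Cramer's rule for $G_B^{-1}u$, the squared denominator cancels the density in Lemma 3. Under $\mathbf P_0$, replacing the column $z_B$ by $u$ gives a mean squared determinant at most $m!$. Replacing any of the other $m$ columns gives at most $(m-1)!\,|z_B|^2$. Since $|z_B|\ge1$ by (c), the conditional mean of $|G_B^{-1}u|^2$ is $\lesssim1$.

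As $H\succeq G_B^\top\mathrm{diag}(v_B)G_B$, the conditional mean of $\operatorname{tr}H^{-1}$ is $\lesssim\sum_{i\in B}1/v_i$. Finally,
$$\Big(\sum_{i\in B}\frac1{v_i}\Big)^{1/2}\le\Big(\sum_{i\in B,\ v_i\ge n^{-2}}\frac1{v_i}\Big)^{1/2}+\sum_{i\in B,\ v_i<n^{-2}}v_i^{-1/2}.$$
By the density bound in Lemma 4, the mean of the right side over regular profiles is $\lesssim\sqrt m$. □

The next lemma says that a vector which nearly satisfies almost $m$ Gaussian equations is nearly orthogonal to one more Gaussian vector.

**Lemma 7.** Let $L^2\le k\le m$ and $m-k\le|J|\le m+1$. Let $Z_J\in\mathbf R^{J\times m}$ be standard Gaussian, and let $Q\subset\mathbf R^J$ be a fixed three-dimensional subspace. Let $g\sim N(0,I_m)$ be independent of the projection of the columns of $Z_J$ onto $Q^\perp$. Then w.o.p., for all $\zeta$ and $f$ with $Z_J\zeta-f\in Q$,
$$|g^\top\zeta|\lesssim\sqrt k\,|\zeta|+\|f\|_1/\sqrt k.$$

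*Proof.* Append $k'=m+k+3-|J|\le2k+3$ independent Gaussian rows $Z'$ to $Z_J$, obtaining $\hat Z$. Extend the vectors of $Q$ by zeros, so that $\dim Q^\perp=m+k$. Let $u$ be the shortest vector in $Q^\perp$ with $\hat Z^\top u=g$. Its direction is uniform in $Q^\perp$, and $|g|^2/|u|^2$ has the law $\chi^2_{k+1}$. Hence $\|u\|_\infty\le CL/\sqrt k$ w.o.p.

It follows that, w.o.p., the pair $(Z_J,g)$ is such that this bound has conditional probability above $1/2$. Fix such a pair, and any $\zeta$ and $f$ as in the statement. By Markov's inequality, $\|Z'\zeta\|_1\le2k'|\zeta|$ also has probability above $1/2$. So some $Z'$ satisfies both bounds, and for it
$$|g^\top\zeta|=|u^\top\hat Z\zeta|\le\|u\|_\infty\big(\|f\|_1+2k'|\zeta|\big).\qquad\square$$

We also need the behavior at the end of the trajectory.

**Lemma 8.** With probability at least $1-L^C/n$, the program $\mathcal D$ has a unique solution $y(0)$, and the following holds. Whenever $\Phi(y)\le\Phi^*+n^{-12}$, the $d$ largest entries of $A^\top y-c$ form the optimal basis of $\mathcal P$.

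*Proof.* Take $\eta=n^{10}$. By Lemmas 4 and 6, outside an event of probability $\lesssim1/n$ we have $\Omega$, regularity, and
$$v_i\ge n^{-2}\ (i\in B),\qquad z_j\le h-n^{-2}\ (j\notin B),\qquad \operatorname{tr}H^{-1}\le n^{11}.$$
The weights outside $B$ are then at most $\exp(-n^7)$, so $\|G_B^{-1}\|\lesssim n^{11/2}$.

Put $p^*=G_B^{-1}e$ and $v^*=G_B^{-\top}b$. The vector $v^*$ is exponentially close to $v_B$, so $v_i^*\ge n^{-2}/2$. Also $|\theta/\eta-p^*|=|G_B^{-1}\log v_B|/\eta\lesssim n^{-4}$. Since $G\theta/\eta=z/h$, we get $1-g_j^\top p^*\gtrsim n^{-2}$ for $j\notin B$. Thus $v^*$ and $p^*$, after normalization, are strictly complementary solutions of $\mathcal P$ and $\mathcal D$ with basis $B$. They are unique, and the primal solution has $x_i^*\gtrsim n^{-3}$ on $B$.

Given $y$, let $p=(y,1)/\Phi(y)$. Then $Gp\le e$ and
$$\sum_{i\in B}x_i^*(1-g_i^\top p)=1-\Phi^*/\Phi(y)\lesssim n^{-12}.$$
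Hence $0\le1-g_i^\top p\lesssim n^{-9}$ on $B$, and so $\|G(p-p^*)\|_\infty\lesssim n^{-5/2}$. The $d$ largest entries of $Gp$ are therefore those in $B$. □

We can now describe the shape of the trajectory.

**Theorem 1.** Assume (2). With probability at least $1-L^C/n$,

$$L^{-C}(t-t')^{2/3}\le|y(t)-y(t')|\le L^C(t-t')^{2/3}\tag{12}$$

simultaneously for all $t\in[1/m,t_0]$ and all $t'\in[0,t-t^{3/2}]$. In particular, $|y(t)-y(0)|\approx t^{2/3}$ for these $t$.

*Proof.* Work on $\Omega$. Let $\eta<\eta'<\infty$ correspond to $t>t'>0$, and mark quantities at $\eta'$ with a prime. Put
$$\delta=1-\eta/\eta',\qquad \Delta=(\delta/\eta)^{2/3}.$$
By Lemma 2, $t-t'\approx\delta/\eta$. We must therefore show that $|y-y'|\approx\Delta$ when $\eta\lesssim m$ and $\eta\Delta\gtrsim1$. Note that $\Delta\le\eta_0^{-2/3}$, so $\Delta$ is below any required negative power of $L$.

At first we restrict $\eta$ to a grid of spacing $n^{-11}$. The events used below depend only on $\eta$ and on a dyadic number $\sigma$, so they can be imposed simultaneously.

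*An equation for the displacement.* Write $(\eta/\eta')\theta'-\theta=a\theta/\beta+\zeta$ with $\zeta\perp\theta$. The points $(y,1)$ and $(y',1)$ have norms $\approx1$, so $|y-y'|$ is comparable to the sine of the angle between them. Hence

$$|y-y'|\approx|\zeta|/\eta.\tag{13}$$

Since $\Gamma^{1/2}-I$ is a multiple of $vv^\top$, we have $W\zeta=Z\zeta+\bar av$ for a scalar $\bar a$. By (4),

$$Z\zeta+az+\bar av=\frac\eta{\eta'}\log v'-\log v=f-\delta\log v,\qquad f:=\frac\eta{\eta'}(\log v'-\log v).\tag{14}$$

*The term $f$ is small.* By (4) and (5),
$$\sum_i(v_i'-v_i)(\log v_i'-\log v_i)=(\eta'-\eta)\int_\eta^{\eta'}\frac{F(s)}{s^2}\,ds.$$
By (9) and Fubini's theorem, w.o.p. $F(s)\lesssim1+m/s$ on $[\eta_0,n^3]$ outside a set of measure $n^{-3}$. Elsewhere $F\lesssim m$. So the integral is $\lesssim m\delta/\eta^2+n^{-2}\lesssim m\delta/\eta^2$. Using $u(e^u-1)\ge\frac12\min(u^2,|u|)$, we obtain

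$$\sum_iv_i\min(f_i^2,|f_i|)\lesssim m\delta^2/\eta=m\eta\Delta^3.\tag{15}$$

Let $K$ be a large power of $L$, to be fixed shortly. Until then, hidden factors do not depend on $K$. Take a dyadic $\sigma\in[K\Delta,2K\Delta)$ and let $J=\{i\in B:v_i\ge\sigma\}$. By (b) there is an integer $k\approx\sigma m$ with $L^2\le k\le m$ and $|J|\ge m-k$. Summing (b) over dyadic ranges gives $\sum_J1/v_i\lesssim m$. Treat the entries with $|f_i|\le1$ by the Cauchy–Schwarz inequality, and the others by $v_i\ge\sigma$. Then (15) and $\eta\Delta\gtrsim1$ give

$$\|f_J\|_1\lesssim m\eta^{1/2}\Delta^{3/2}+m\eta\Delta^3/\sigma\lesssim m\eta\Delta^2\lesssim k\,\eta\Delta/K.\tag{16}$$

*The lower bound.* Let $Q$ be the span of $e$, $v$ and $\log v$, restricted to $J$. Take one weight from each interval in (c). By the strict concavity of the logarithm, the three rows $(1,v_i,\log v_i)$ form a matrix with least singular value $\gtrsim1$. There are $\gtrsim m$ disjoint such triples in $J$, so

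$$|(\alpha_1e+\alpha_2v+\alpha_3\log v)_J|\gtrsim\sqrt m\,(|\alpha_1|+|\alpha_2|+|\alpha_3|).\tag{17}$$

In particular, unit vectors of $Q$ have entries $\lesssim m^{-1/2}$.

Since $z=he+\beta^{-1}\log v$, equation (14) reads $Z_J\zeta=q+f_J$, where
$$q=-\big(ahe+\bar av+(\delta+a/\beta)\log v\big)_J\in Q.$$
Under $\mathbf P_0$, apply Lemma 7 to $g=Z_J^\top u$ for each vector $u$ of an orthonormal basis of $Q$. As $u^\top q=g^\top\zeta-u^\top f_J$, this gives $|q|\lesssim\sqrt k|\zeta|+\|f_J\|_1/\sqrt k$. By (16) and (17), there is $K_1=L^C$, independent of $K$, such that

$$\delta+|a|+|\bar a|\le K_1\sqrt{K\Delta}\,\big(|\zeta|+\eta\Delta/K\big).\tag{18}$$

Fix $K\ge4K_1^2$. Since $\delta=\eta\Delta^{3/2}$, inequality (18) yields

$$|\zeta|\ge\eta\Delta/K,\qquad |a|+|\bar a|\le K\sqrt\Delta\,|\zeta|\le|\zeta|/L.\tag{19}$$

*The upper bound.* By (16) and (19), the vector $\zeta/|\zeta|$ lies in
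$$\mathcal V=\{u:\ |u|=1,\ Z_Ju-\tilde f\in Q\text{ for some }\tilde f\text{ with }\|\tilde f\|_1\le L^Ck\}.$$
Under $\mathbf P_0$, apply Lemma 7 with a fresh vector $g$. W.o.p., $Z_J$ is such that the conditional median of $\sup_{\mathcal V}g^\top u$ is $\lesssim\sqrt k$. By Gaussian concentration, $w(\mathcal V)\lesssim\sqrt k$.

Let $N$ be the set of indices counted in (e), with $\kappa=L^C\sigma$ so large that $\sqrt{|N|}\ge L(w(\mathcal V)+L)$. The rows $Z_N$ are independent of $Z_J$. By (3), w.o.p. every $u\in\mathcal V$ has $(Zu)_j\ge1/2$ for some $j\in N$.

Take this $j$ for $u=\zeta/|\zeta|$. We have $v_j\le1$, $|z_j|\le2\sqrt L$, $-\log v_j\le2\beta\kappa$ and $\log v'_j\le CL$. So (14) and (19) give
$$|\zeta|/4\le CL+2\beta\kappa\lesssim\eta\Delta.$$
Together with (13) and (19), this proves $|y-y'|\approx\Delta$.

*Removing the grid.* By (5), Lemma 6 and Markov's inequality, $\int_{\eta_0}^{n^2}|d\theta/d\eta|^2d\eta\le n^7$ outside an event of probability $1/n$. Moving $\eta$ to the grid then changes $\theta$ by at most $n^{-2}$, and $y$ by $\lesssim n^{-2}$. This is negligible because $\Delta\gtrsim1/m$. The case $t'=0$ follows by passing to the limit, using (1) and Lemma 8. □

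## 3. A Newton approach for following the trajectory

We begin with an analysis that uses no randomness. Until the end of the proof of Theorem 2, we assume only that $n\ge3$, that $A$ has full row rank, and that $\mathcal P$ has a positive feasible point. Then $y(t)$ exists, is unique and is smooth.

Let $\mathcal R$ be the range of $A^\top$. At a point $(y,t)$, regard vectors in $\mathbf R^n$ as random variables under $\xi=\xi(y,t)$. Let $\psi\in\mathcal R$ minimize $\mathrm{Var}_\xi(\log\xi-\psi)$, and let $R^2$ be the minimum value. Define

$$\lambda=\max\{\|g\|_\infty:\ g\in\mathcal R,\ \mathrm{Var}_\xi\,g\le1\},\qquad \nu(y,t)=\big(L^4\lambda+\lambda^2R^2+\|\psi\|_\infty^2\big)^{1/2}.$$

We have $\lambda^2=\max_ja_j^\top(t\nabla^2\Phi_t(y))^{-1}a_j\ge1$. Thus $\nu$ can be computed from one factorization of the Hessian, in $O(nm^2)$ operations.

On the trajectory we write $\lambda(t)$, $\psi(t)$ and $\nu(t)$. We use the inner product $\langle f,g\rangle_t=\sum_ix_i(t)f_ig_i$ and its norm $\|\cdot\|_t$. Elements of $\mathcal R$ have mean zero under $x(t)$. Products of vectors are taken entrywise. The deviation of $y$ from the trajectory is measured by
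$$f(y,t)=A^\top(y-y(t))/t.$$

**Lemma 9.** Suppose that $f=f(y,t)$ has $\|f\|_\infty\le1$. Then $\nu(t)/C\le\nu(y,t)\le C\nu(t)$. The Newton iterate $y^+=y-\nabla^2\Phi_t(y)^{-1}\nabla\Phi_t(y)$ satisfies
$$\|f(y^+,t)\|_t\le C\|f^2\|_t.$$

*Proof.* Write $\xi=x(t)\exp(u)$, where $u=f-\alpha e$ and $0\le\alpha\le\|f\|_t^2\le1$. Variances under $\xi$ and under $x(t)$ agree up to a constant factor, and hence so do $\lambda$ and $R$. The vector $\psi(y,t)-\psi(t)-f$ is the projection of $\log x(t)-\psi(t)$ onto $\mathcal R$ with respect to $\mathrm{Cov}_\xi$. Its largest entry is therefore at most $C\lambda R$ in absolute value. This proves the first claim.

Let $f^+=f(y^+,t)$. The Newton equation says that $\mathrm{Cov}_\xi(g,f-f^+)=\mathbf E_\xi g$ for all $g\in\mathcal R$. Since $g$ has mean zero under $x(t)$, we also have $\mathrm{Cov}_\xi(g,\exp(-u))=-\mathbf E_\xi g$. So $f^+$ is the $\mathrm{Cov}_\xi$-projection onto $\mathcal R$ of the vector with entries $u_i+\exp(-u_i)-1$. These entries are $O(u_i^2)$, and $\|u^2\|_t\le C\|f^2\|_t$. □

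**Lemma 10.** Let $D=t\,d/dt$. Along the trajectory we have $A^\top dy/dt=\psi$ and, almost everywhere,
$$D\log x_i\ge-2\nu,\qquad |D\log\lambda|\le C\nu,\qquad |D(1/\nu)|\le C,\qquad \lambda\|\psi^2\|_t\le C\nu^2.$$

*Proof.* Let $\ell$ be $\log x$ minus its mean under $x$. Differentiating $t\log x=A^\top y-c-\Phi_t(y)e$ and $e^\top x=1$ gives
$$r:=D\log x=A^\top dy/dt-\ell.$$
Differentiating $Ax=0$ gives $r\perp\mathcal R$. Hence $A^\top dy/dt=\psi$ and $\|r\|_t=R$. The mean of $\log x$ is at least $-L$, so $r_i\ge-2\nu$.

Differentiating once more, we find that $-D\psi$ is the projection of $r^2$ onto $\mathcal R$, and that
$$DR^2=\langle r,r^2\rangle_t-2R^2,\qquad D\|g\|_t^2=\langle r,g^2\rangle_t\quad\text{for fixed }g\in\mathcal R.$$

If $x_i\ge e^{-\nu}$, then $|r_i|\le3\nu$. For the other indices $|r_i|\le3|\log x_i|$. Since $\nu\ge L^2$, these other indices contribute at most $Cne^{-\nu/2}\le C\nu^{-10}$ to $\sum_ix_i|r_i|^p$ for $1\le p\le4$. Using $\lambda\le\nu^2$, we obtain
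$$|D\|g\|_t^2|\le C\nu\|g\|_t^2,\qquad \|D\psi\|_\infty\le\lambda\|r^2\|_t\le C\nu^2,\qquad \lambda^2|DR^2|\le C\nu^3.$$
It follows that $|D\log\lambda|\le C\nu$ and $|D\nu^2|\le C\nu^3$. The last claim follows from $\psi=r+\ell$ and $\|\ell^2\|_t\le CL^2$. □

The method uses a sufficiently small absolute constant $\gamma>0$.

**Algorithm 1**

**Step 1** Choose a target $t_{\rm end}\in(0,t_0)$ and a point $y^0$ with $\lambda(t_0)\|f(y^0,t_0)\|_{t_0}\le\gamma$. Set $k:=0$.

**Step 2** If $t_k\le t_{\rm end}$, return $y^k$.

**Step 3** Set $t_{k+1}:=t_k\,(1-\gamma/\nu(y^k,t_k))$.

**Step 4** Set $y^{k+1}:=y^k-\nabla^2\Phi_{t_{k+1}}(y^k)^{-1}\nabla\Phi_{t_{k+1}}(y^k)$. Increase $k$ by one and go to Step 2.

**Theorem 2.** Let $n\ge3$, let $A$ have full row rank, and let $\mathcal P$ have a positive feasible point. For any $t_0>t_{\rm end}>0$, Algorithm 1 stops after at most
$$1+C\int_{t_{\rm end}}^{t_0}\nu(t)\,\frac{dt}t$$
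iterations. The polygon through the points $(y^k,t_k)$, $(y^k,t_{k+1})$, $(y^{k+1},t_{k+1})$ stays in the set where $\|f(y,t)\|_\infty\le1$.

*Proof.* Let $t=t_k$, $t'=t_{k+1}$ and $f=f(y^k,t)$. Assume inductively that $\lambda(t)\|f\|_t\le\gamma$. Then $\|f\|_\infty\le\gamma$ and $\lambda(t)\|f^2\|_t\le\gamma^2$.

By Lemma 9, $1-t'/t$ is within a constant factor of $\gamma/\nu(t)$. By Lemma 10, if $\gamma$ is small, then $\nu$ and $\lambda$ vary by a factor at most two on $[t',t]$, and $x(t')\le2x(s)$ for $s\in[t',t]$. For such $s$,
$$f(y^k,s)=\frac ts\,f+\frac1s\int_s^t\psi(u)\,du,$$
so $\|f(y^k,s)\|_\infty\le C\gamma\le1$.

The triangle inequality in $L^4(x(t'))$ and the last bound of Lemma 10 give $\lambda(t')\|f(y^k,t')^2\|_{t'}\le C\gamma^2$. By Lemma 9,
$$\lambda(t')\|f(y^{k+1},t')\|_{t'}\le C\gamma^2\le\gamma.$$
This completes the induction. The claim about the polygon follows by convexity in $y$. Each iteration contributes at least $\gamma/C$ to $\int\nu\,dt/t$, which gives the count. □

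We now return to random programs.

**Theorem 3.** Assume (2), and run Algorithm 1 with $t_0=L^{-C_0}$ and $t_{\rm end}=n^{-13}$. The number $N$ of iterations satisfies $\mathbf E[N;\Omega]\le L^C\sqrt m$. With probability at least $1-1/L$, we have
$$N\le L^C\sqrt m,$$
and the $m+1$ largest entries of $A^\top y-c$ at the returned point form the optimal basis.

*Proof.* On $\Omega$ the hypotheses of Theorem 2 hold, and $|dt/t|\approx d\eta/\eta$. For the bound on the mean it therefore suffices to prove that

$$\mathbf E[\nu(t(\eta));\Omega]\lesssim\sqrt m\qquad\text{for each }\eta\in[\eta_0,n^{14}].\tag{20}$$

The space $\mathcal R$ lies in the range of $G$, so $\lambda^2\le S\max_jg_j^\top H^{-1}g_j$. Also $\|\ell\|_t\le CL$, which gives $\nu\lesssim\lambda$. By Lemmas 1 and 6,

$$\mathbf E[\nu^2;\Omega]\lesssim m^2\eta.\tag{21}$$

By the Cauchy–Schwarz inequality, we may therefore discard events of probability $n^{-\omega(1)}$ in (20). So assume that the profile is regular and that (9) and (10) hold. Then $\lambda^2\lesssim m\operatorname{tr}H^{-1}$.

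Write the vector in (9) as $q=\bar q+a\theta/\eta$ with $\bar q\perp b$. We have $|b^\top q|=|v^\top Gq|\lesssim m$ and $b^\top\theta\approx m\eta$, so $|a|\lesssim1$. By (4),
$$(1-a/\eta)\log v-ae-G\bar q=\log v-Gq.$$
Hence the vector $g=G\bar q/(1-a/\eta)\in\mathcal R$ satisfies
$$\|\ell-g\|_t^2\lesssim(1+m/\eta)/m,\qquad \|g\|_\infty\lesssim\sqrt m.$$
Both $R$ and $\|\psi-g\|_t$ are at most $\|\ell-g\|_t$. Consequently
$$\nu\lesssim\sqrt m+(m\operatorname{tr}H^{-1})^{1/4}+\big((1+m/\eta)\operatorname{tr}H^{-1}\big)^{1/2}.$$
By Lemma 6, the mean of $(\operatorname{tr}H^{-1})^{1/2}$ over the event considered is $\lesssim\min(\eta,m)^{1/2}$. Since $(1+m/\eta)\min(\eta,m)\le2m$, this proves (20).

The bound on $N$ follows from Markov's inequality. By (1) and Theorem 2, the returned point has $\Phi(y)\le\Phi^*+(L+1)n^{-13}$, so Lemma 8 applies. □

**Remark 1.** The starting point is cheaper to find than the rest of the path. By Lemma 10, $\nu(t_0)\le C\int_{t_0/2}^{t_0}\nu^2\,dt/t$. So (21) gives $\lambda(t_0)\le\nu(t_0)^2\le n^8$ with probability $1-O(1/n)$. When $\|f\|_\infty\le1$ we have $\Phi_t(y)-\Phi_t(y(t))\ge t\|f\|_t^2/C$. By convexity, any $n^{-17}$-minimizer of $\Phi_{t_0}$ is then a valid $y^0$.

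Corollary 12 of Carmon et al. (2020) applies to a smooth convex function $\Psi$ with $|\nabla^3\Psi[u,u,h]|\le M|h|\nabla^2\Psi[u,u]$. From distance $r$ to a minimizer, it finds an approximate minimizer with $(Mr)^{2/3}$ regularized Newton systems, up to factors polylogarithmic in the parameters and the accuracy. For $\Psi=\Phi_{t_0}$, started at zero, we have $M\le C\sqrt m/t_0$ and $r\lesssim1$. So $m^{1/3}L^{O(1)}$ systems suffice.

It remains to show that $\sqrt m$ cannot be improved. Say that a continuous curve $s\mapsto(\bar y(s),\bar t(s))$ *follows the trajectory with width* $\rho\ge1$ if
$$|\bar y(s)-y(\bar t(s))|\le\rho\,\bar t(s)\quad\text{for all }s.$$
The function $\bar t$ need not be monotone. By Lemma 1(ii), the polygon of Algorithm 1 has constant width. More generally, a curve has width $C\rho$ if all the ratios $\xi_i(\bar y,\bar t)/x_i(\bar t)$ stay in $[e^{-\rho},e^\rho]$.

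**Theorem 4.** Assume (2). With probability at least $1-L^C/n$, the following holds for all $\tau\in[1/m,t_0/2]$, $\rho\ge1$ and $p\ge1$. Suppose that a curve follows the trajectory with width $\rho$, that $\bar t$ takes every value in $[\tau,2\tau]$, and that $\bar y$ consists of $N$ polynomial arcs of degree at most $p$. Then
$$N\ge L^{-C}p^{-3}\rho^{-3/2}\tau^{-1/2}.$$
In particular, a polygon that follows the trajectory with width $\rho$ from $t_0$ to $1/m$ has at least $L^{-C}\rho^{-3/2}\sqrt m$ pieces.

*Proof.* Assume (12), with the factor $K=L^C$, and put $\varepsilon=(8K\rho\tau)^{3/2}$. Suppose that on one arc $\bar t$ covers an interval $I\subset[\tau,2\tau]$ of length $M\varepsilon$, where $M\ge1$ is an integer. Pass to a subarc on which the range of $\bar t$ is exactly $I$.

Take $M+1$ equally spaced parameters in $I$. By (12), the corresponding points of the trajectory are at mutual distances at least $\varepsilon^{2/3}/K=8\rho\tau$. The subarc passes within $2\rho\tau$ of each of them. Its length is therefore at least $M\varepsilon^{2/3}/(2K)$.

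Every parameter in $I$ is at distance at least $\varepsilon/2\ge(2\tau)^{3/2}$ from one of the endpoints of $I$. So the upper bound in (12) places the subarc in a ball of radius $3K(M\varepsilon)^{2/3}$.

Bernstein's inequality states that $|P'(s)|\le p\,(1-s^2)^{-1/2}\max_{[-1,1]}|P|$ for a polynomial $P$ of degree at most $p$. It extends to vector-valued polynomials by projection. Integrating it bounds the length of the subarc by $3\pi pK(M\varepsilon)^{2/3}$. Comparing the two bounds gives $M\le(6\pi pK^2)^3$.

Thus each arc covers a part of $[\tau,2\tau]$ of length $\lesssim p^3(\rho\tau)^{3/2}$, and the theorem follows. □

**Corollary 1.** Let $m\to\infty$, with $3m\le n\le\exp(m^{o(1)})$ and independent standard Gaussian data. With probability tending to one, Algorithm 1, run as in Theorem 3, takes $m^{1/2+o(1)}$ iterations. No polygon that follows the same part of the trajectory with width $m^{o(1)}$ has fewer than $m^{1/2-o(1)}$ pieces.

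*Proof.* Combine Theorems 2, 3 and 4. □

## 4. Concluding remarks

On Gaussian programs the log-exponential trajectory can be followed to the optimal basis by unmodified Newton steps. The number of steps is $\sqrt m$ up to powers of $\log n$. The quantity $\nu(t)^2$ plays the part that the barrier parameter plays for a self-concordant barrier. The count is also necessary, because the trajectory obeys a two-thirds power law on a wide range of scales. Its affine behavior for a fixed program does not appear while $1/m\le t\le t_0$, and predictors of bounded order do not change the exponent.

These results have three limits. First, Theorems 1, 3 and 4 use the Gaussian law through Lemma 3, and we claim no polynomial bound for arbitrary data. Only Theorem 2 is deterministic. Second, the lower bound concerns methods that stay near the trajectory. It does not cover a damped Newton method that moves far from it between two values of $t$. Third, if one stops at a parameter $\tau$ much larger than $1/m$, the lower bound $\tau^{-1/2}$ and the upper bound $\sqrt m$ do not meet. It would be interesting to close this gap, and to learn whether the two-thirds law holds for other data distributions.
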